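# Almost Exact Linearization of Non-Concave Charging for Electric Vehicle Fleets

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-linear charging with dynamic recharge rates can be linearized when the maximum charging power is a concave function of the state of charge. We show that a fleet can dispense with concavity at a small price in grid capacity. Consider $n$ vehicles on fixed courses with at most $m$ recharge events each, $T$ time steps, no feed-in, and arbitrary non-increasing power profiles. Every point in the convex hull of the attainable grid loads can be attained up to the draw of $O(\sqrt m\,\log(2n)\log^4(2T))$ chargers per step, with all battery constraints satisfied exactly. If the charge increment functions are rational and piecewise linear, a linear program of polynomial size and a randomized rounding procedure achieve this bound in expected polynomial time. The bound is optimal up to logarithmic factors, and a logarithmic loss cannot be avoided. Even for $m=1$, an excess of $\Omega(\sqrt{\log n})$ chargers can be necessary, and meeting a feasible grid limit up to any constant number of chargers is NP-hard.

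**Keywords and phrases** Electric Vehicle Scheduling, Non-linear Charging, Dynamic Recharge Rate, Grid Capacity, Shapley–Folkman Theorem, Discrepancy

## 1 Introduction and Problem Overview

Vehicles that share a grid connection must coordinate their recharge rates, and the rate a battery accepts falls as its *state of charge* (*soc*) grows. Löbel, Borndörfer and Weider [10] model this by bounding the charge increment of each time step by a function of the current *soc*. They prove that this constraint is convex if the *power profile*, which maps the *soc* to the maximum rate, is concave. In [11] they build a bus scheduling model with grid limits on this idea.

Concavity is a substantial restriction. It fails when the power drops in stages, as it does for the widely used piecewise linear charge curves of [13], and when the profile flattens out towards a full battery. A convex model of a single step must then either overestimate the *soc* or give up charging power, and every vehicle incurs this error. In [10] this is left as a trade-off. We show that linear programming describes the *fleet* almost exactly for all non-increasing profiles.

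There are three general approaches to bounding the distance between a sum of non-convex sets and its convex hull. For $n$ vehicles and $T$ time steps, and in units of the largest draw of one charger, they give the following. The Shapley–Folkman theorem [1] gives $\min(n,T)$, and [18] accordingly tightens the limits in fleet charging by up to $T$ units. Independent sampling gives $O(\sqrt{n\log(2T)})$, cf. [9]. Vector balancing gives $O(\sqrt T)$ [16], and the recent proof of the Komlós conjecture [8] allows $T$ to be replaced by the number of steps for which a vehicle is plugged in. We know of no better bounds for non-linear charging. All of them grow polynomially for large fleets on fine time grids, even if every vehicle recharges only once.

For fixed courses with at most $m$ recharge events each and non-negative rates, we prove the bound
$$O\big(\sqrt m\,\log(2n)\log^4(2T)\big)$$
and make it algorithmic for piecewise linear data (Theorem 12). We also prove lower bounds of $\Omega(\sqrt m)$ and $\Omega(\sqrt{\log n})$. Unless P = NP, no polynomial-time method guarantees a constant excess, whether or not it uses a linear model (Theorem 17). Our constants are large, so the results are asymptotic in nature.

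The rounding belongs to the partial coloring tradition of discrepancy theory [2, 15] and uses a random linear objective as in [5]. The new ingredient is an analysis through dual prices. Charge can always be delayed, and for this reason a short summary of a price vector predicts how the whole fleet responds to it.

## 2 Recharging a Fleet

We measure the *soc* in units of energy and use time steps $[T]=\{1,\dots,T\}$ of length $\theta$. Let $\zeta$ be the maximum power charge curve of a battery. Following [10], the largest increment in one step from *soc* $y$ is
$$\Delta\zeta(y)=\zeta(\zeta^{-1}(y)+\theta)-y .$$
A non-increasing power profile makes $\zeta$ concave. Hence $\Delta\zeta$ is non-increasing, while $y+\Delta\zeta(y)$ is non-decreasing. We extend $\Delta\zeta$ by constants to all of $\mathbb R$ and use only these two properties.

▶ **Definition 1.** *Fix $p>0$. An* increment function *is a non-increasing function $g:\mathbb R\to[0,p]$ for which $y+g(y)$ is non-decreasing.*

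Thus $p$ bounds the energy that one charger delivers in one step.

▶ **Definition 2.** *A* course *consists of*

(i) *an initial* soc *$y_0$,*

(ii) *at most $m$ disjoint intervals $I\subseteq[T]$, the* recharge events*, each with an increment function $g_I$,*

(iii) *consumptions $e_t\ge0$ that vanish during recharge events,*

(iv) *minimum charge states $\ell_t\in\mathbb R\cup\{-\infty\}$, where $\ell_t=-\infty$ at all steps of a recharge event except its last.*

*Put $g_t=g_I$ for $t\in I$, and $g_t=0$ outside the events. A* charge plan *is a vector $\varphi\in\mathbb R^T$ such that*
$$0\le\varphi_t\le g_t(y_{t-1}),\qquad y_t:=y_{t-1}+\varphi_t-e_t\ge\ell_t\qquad(t\in[T]).\tag{1}$$

▶ **Definition 3.** *For a fleet of $n$ courses, let $X_v\neq\emptyset$ be the set of charge plans of vehicle $v$. The set of* attainable loads *is $X=X_1+\dots+X_n$. The instance is* explicit *if all data are rational and all increment functions are piecewise linear and given by their breakpoints.*

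Increment functions may differ between vehicles and events. If all of them are concave, as under the hypothesis of [10, Theorem 11], then $X$ is convex. In general it is not.

We assume $m\ge1$ and write $L=\lceil\log_2(T+1)\rceil$ and $x(S)=\sum_{t\in S}x_t$. In the lemmas of Sections 3 to 5 we scale energy so that $p=1$.

## 3 Delaying Charge

A vehicle that falls behind its plan has a lower *soc*, so it can charge at least as fast as before. This places a polytope around every plan.

▶ **Definition 4.** *Let $\varphi$ be a charge plan with states $y_t$, and put $A_t=g_t(y_{t-1})$. For an event $I=[t_s,t_e]$, let $Q_I$ consist of all $u\in\mathbb R^T$ supported on $I$ with*
$$0\le u_t\le A_t,\qquad u([t_s,t])\le\varphi([t_s,t])\quad(t\in I),\qquad u(I)=\varphi(I).$$
*The* delay polytope *of $\varphi$ is $Q=\sum_IQ_I$.*

▶ **Lemma 5.** *The delay polytope of $\varphi\in X_v$ satisfies $\varphi\in Q\subseteq X_v$.*

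**Proof.** Clearly $\varphi\in Q$. Let $u\in Q$ have states $y'_t$. Then $y'_t\le y_t$, with equality outside the events and at the last step of each event. So the minimum charge states are respected, and $u_t\le g_t(y_{t-1})\le g_t(y'_{t-1})$. ◀

We call $c\in\mathbb R^T$ a *price vector* and write $h_Q(c)=\max_{u\in Q}c\cdot u$. This value hardly changes when prices are rearranged locally in time. To quantify this, define for $S,S'\subseteq[T]$ and $c,c'\in\mathbb R^T$
$$\operatorname{dist}(S,S')=\max_t\big|\,|S\cap[t]|-|S'\cap[t]|\,\big|,\qquad D(c,c')=\int_{\mathbb R}\operatorname{dist}(\{c>\lambda\},\{c'>\lambda\})\,d\lambda,$$
where $\{c>\lambda\}=\{t:c_t>\lambda\}$. The metric $D$ is positively homogeneous. Complementing both sets preserves $\operatorname{dist}$, so with $c^\pm$ denoting positive and negative parts,
$$D(c,c')=D(c^+,c'^+)+D(c^-,c'^-),\qquad D(c,0)=\|c\|_1 .\tag{2}$$

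▶ **Lemma 6.** *For every event $I$ we have $|h_{Q_I}(c)-h_{Q_I}(c')|\le2D(c,c')$.*

**Proof.** Consider a directed path from a source through the nodes $t_e,t_e-1,\dots,t_s$. The arc entering $t$ has capacity $\varphi([t_s,t])$, and $t$ has an arc of capacity $A_t$ to the sink. Then $Q_I$ is the set of vectors of sink arc values of maximum flows. By [12], it is the base polytope of the polymatroid whose rank $\rho(S)$ is the maximum flow through the sink arcs of $S\cap I$. The max-flow min-cut theorem gives
$$\rho(S)=\min_{t_s-1\le\tau\le t_e}\Big(\varphi([t_s,\tau])+A(S\cap[\tau+1,t_e])\Big).\tag{3}$$

The *soc* does not decrease during $I$, so $A$ is non-increasing on $I$. Its restriction to $[\tau+1,t_e]$ is therefore a non-negative combination of indicator vectors of intervals, of total weight at most 1. The numbers of elements that $S$ and $S'$ have in an interval differ by at most $2\operatorname{dist}(S,S')$. Hence (3) yields $|\rho(S)-\rho(S')|\le2\operatorname{dist}(S,S')$.

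Adding a common constant to all entries of $c$ and $c'$ changes neither side of the claim, so assume $c,c'\ge0$. The greedy algorithm for polymatroids [4] gives $h_{Q_I}(c)=\int_0^\infty\rho(\{c>\lambda\})\,d\lambda$, and the claim follows by integration. ◀

## 4 Compressing Prices

Price vectors have short approximate descriptions in the metric $D$. We first compress the order of the prices, using a lossy version of the wavelet tree of [7]. For a word $w$ of integers, let $G_w(j,t)$ be the number of letters $\le t$ among its first $j$ letters.

▶ **Lemma 7.** *Let $q\ge1$ and $l,s\ge0$ be integers. The words of length $s$ over $[2^l]$ can be partitioned into at most $2^{ls/q}$ classes such that words $w,w'$ of the same class satisfy $|G_w(j,t)-G_{w'}(j,t)|\le2(q-1)l$ for all $j,t$.*

**Proof.** We use induction on $l$, the case $l=0$ being trivial. Put $\eta=2(q-1)$. Call a letter *low* if it is at most $2^{l-1}$, and *high* otherwise. Let $a_w(j)$ count the low letters among the first $j$.

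Record the numbers $\lfloor a_w(iq)/q\rfloor$ for $1\le i\le s/q$. Starting from 0, they grow in steps of 0 or 1, so there are at most $2^{s/q}$ records. Words with the same record satisfy $|a_w(j)-a_{w'}(j)|\le\eta$ for all $j$.

For a given record, let $s_0$ and $s_1$ be the smallest numbers of low and of high letters in words with that record. Then $s_0+s_1\le s$. Refine the partition by the inductively given classes of two subwords: the first $s_0$ low letters, and the first $s_1$ high letters. This produces at most $2^{s/q}2^{(l-1)s/q}$ classes.

Let $w,w'$ be in the same class and let $t$ be low. Put $b=\min(a_w(j),a_{w'}(j),s_0)$. Both $a_w(j)$ and $a_{w'}(j)$ lie in $[b,b+\eta]$. Among the first $b$ low letters of the two words, the numbers of letters $\le t$ differ by at most $\eta(l-1)$. The remaining low letters up to position $j$ add between 0 and $\eta$ to each count. The total difference is thus at most $\eta l$. If $t$ is high, apply the same argument to the high letters and to $j-G_w(j,t)$, which counts the letters $>t$. ◀

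▶ **Lemma 8.** *For $R,\varepsilon>0$, the ball $\{c:\|c\|_1\le R\}$ can be partitioned into at most $2^{40L^3R/\varepsilon}$ classes of $D$-diameter at most $\varepsilon$.*

**Proof.** Fix $\delta>0$ and first consider $c\ge0$ with $\|c\|_1\le1$. Let the word $w$ list the time steps by non-increasing price, and let $S_j$ be the set of its first $j$ letters. For each $k=0,\dots,L-1$ we record two items.

The first item consists of the prices $c_{w_j}$ with $2^k\le j<2^{k+1}$ and $j\le T$, rounded down to multiples of $\delta2^{-k}/L$. These prices are at most $2^{-k}$, so at most $L/\delta$ non-zero values are possible. Their multiplicities determine the sorted sequence. This leaves at most $(T+1)^{L/\delta}\le2^{L^2/\delta}$ possibilities.

The second item is the class, under Lemma 7, of the prefix of $w$ of length $\min(2^{k+1},T)$, with $l=L$ and $q=\lceil\delta2^k/(2L)\rceil$. There are at most $2^{4L^2/\delta}$ classes, and the error in Lemma 7 is at most $\delta2^k$.

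Altogether there are at most $2^{5L^3/\delta}$ records. Let $c,c'$ have the same record. By the first items, their sorted versions have $\ell_1$-distance at most $\delta$. With $\nu(\lambda)=|\{c>\lambda\}|$ and $\nu'$ defined likewise, this says $\int_0^\infty|\nu-\nu'|\le\delta$. By the second items, $\operatorname{dist}(S_j,S'_j)\le\delta j$ for all $j$. Since $\{c>\lambda\}=S_{\nu(\lambda)}$ and $\int_0^\infty\nu\le1$,
$$D(c,c')\le\int_0^\infty\big(\delta\,\nu+|\nu-\nu'|\big)\,d\lambda\le2\delta .$$

For arbitrary $c$ in the unit ball, record both $c^+$ and $c^-$. By (2), this gives at most $2^{10L^3/\delta}$ classes of diameter at most $4\delta$. Take $\delta=\varepsilon/(4R)$ and scale by $R$. ◀

Applying Lemmas 6 and 8 directly would add up the errors of the $m$ events of a course. We make these errors cancel by means of the randomized telescoping estimator of [14].

▶ **Lemma 9.** *There is an absolute integer constant $K_1$ with the following property. Let $Q_j,Q'_j$ be delay polytopes for $j\in[N]$, put $d_j(c)=h_{Q_j}(c)-h_{Q'_j}(c)$, and let $R>0$. Then there is a set $\mathcal N\subseteq\mathbb R^N$ with*
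$$|\mathcal N|\le\exp(K_1\sqrt m\,L^4R)$$
*such that for every $c$ with $\|c\|_1\le R$, some $\tilde d\in\mathcal N$ satisfies $|\tilde d_j-d_j(c)|<1$ for all but at most $N/8$ indices $j$.*

**Proof.** *Windows.* For integers $0\le k\le L$ and $0\le a<T/2^k$, consider the window $J=(a2^k,(a+2)2^k]$. Assign to it the events with length in $(2^{k-1},2^k]$ and first step in $(a2^k,(a+1)2^k]$. Every event is assigned to one window and lies inside it. A window receives at most two events of any one course.

Let $c_J$ equal $c$ on $J$ and zero elsewhere. Every step lies in at most $2(L+1)$ windows, so $\sum_J\|c_J\|_1\le4LR$.

Each $d_j$ is a signed sum of functions $h_{Q_I}$. Let $d_{J,j}$ collect the terms whose events are assigned to $J$, and write $d_J=(d_{J,j})_j$. Then $d(c)=\sum_Jd_J(c_J)$ and $d_J(0)=0$. By Lemma 6, each $d_{J,j}$ is 8-Lipschitz with respect to $D$. For fixed $j$, it vanishes identically for all but $2m$ windows.

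*Quantization.* Put $\varepsilon_i=4^{-i}/(320\sqrt m)$ for $i\ge0$. Call $(J,i)$ *active* if $\|c_J\|_1>\varepsilon_i$. In that case let $r=\lceil\|c_J\|_1/\varepsilon_i\rceil$. Apply Lemma 8 with radius $r\varepsilon_i$ and diameter $\varepsilon_i$, and let $x_{J,i}$ be the representative of the class of $c_J$. All partitions and representatives are fixed in advance, independently of $c$. For inactive pairs, and for $i=-1$, put $x_{J,i}=0$.

For all $i\ge0$ we have $D(c_J,x_{J,i})\le\varepsilon_i$. If $(J,i)$ is inactive, then $x_{J,i}=x_{J,i-1}=0$. Hence
$$d(c)=\sum_{(J,i)\text{ active}}\gamma_{J,i},\qquad\gamma_{J,i}=d_J(x_{J,i})-d_J(x_{J,i-1}),$$
and $\|\gamma_{J,i}\|_\infty\le8(\varepsilon_i+\varepsilon_{i-1})=40\varepsilon_i$ for $i\ge1$.

*Sampling.* Keep each active pair $(J,i)$ independently with probability $8^{-i}$. Almost surely, finitely many pairs are kept. Let $\tilde d$ be the sum of $8^i\gamma_{J,i}$ over the kept pairs. Then $\mathbb E\tilde d=d(c)$. The terms with $i=0$ are deterministic, so
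$$\operatorname{Var}\tilde d_j\le2m\sum_{i\ge1}8^i(40\varepsilon_i)^2=3200\,m\,\varepsilon_0^2=\tfrac1{32}.$$
By Chebyshev's and Markov's inequalities, with probability at least $3/4$ there are at most $N/8$ indices with $|\tilde d_j-d_j(c)|\ge1$.

*Counting.* Encode each kept pair by $J$, by $i$ in unary, and by $x_{J,i}$ and $x_{J,i-1}$. A representative is encoded by $r$ in unary followed by $40L^3r$ bits, with $r=0$ standing for the zero vector. Since the pair is active, this self-delimiting code has $O((i+1)L^3\|c_J\|_1/\varepsilon_i)$ bits. The concatenation of the codes determines $\tilde d$ without reference to $c$. Its expected length is
$$O\Big(\sum_J\sum_{i\ge0}8^{-i}(i+1)L^3\|c_J\|_1/\varepsilon_i\Big),$$
which is at most $B=K_0\sqrt m\,L^4R$ for an absolute constant $K_0$. With probability at least $1/2$, the length is at most $2B$.

Some outcome is therefore both accurate and short. Let $\mathcal N$ consist of all vectors encoded by strings of length at most $2B$. There are at most $16^B$ such strings, also when $2B<1$. ◀

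## 5 Linearization and Rounding with Dynamic Rates

A *mixture* assigns to each vehicle $v$ a finite family of its delay polytopes $Q_\omega$, $\omega\in\Omega_v$, with positive weights $z_\omega$ that sum to one. It *supports* the loads in $\sum_v\sum_{\omega\in\Omega_v}z_\omega Q_\omega$. Its *surplus* is $E=\sum_v(|\Omega_v|-1)$. By Lemma 5, every point of $\operatorname{conv}X$ is supported by a mixture, and a mixture of surplus zero supports only attainable loads.

▶ **Lemma 10.** *Let a mixture of surplus $E\ge1$ support $\bar u$. With probability at least $1/20$, solving one random linear program yields a mixture of surplus at most $15E/16$ that supports a load $u$ with*
$$\|u-\bar u\|_\infty=O\big(\sqrt m\,L^4\min(1,n/E)\big).$$

**Proof.** Within each $\Omega_v$, form as many disjoint pairs as possible. This gives pairs $(\omega_j,\omega'_j)$ for $j\in[N]$, where $N\ge E/2$. For $\xi$ in the box $\mathcal B=\prod_j[-z_{\omega_j},z_{\omega'_j}]$, let $z(\xi)$ arise from $z$ by adding $\xi_j$ to $z_{\omega_j}$ and subtracting it from $z_{\omega'_j}$.

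Put $R=N/(16K_1\lceil\sqrt m\rceil L^4)$, draw $\chi\in\{-1,1\}^N$ uniformly, and solve
$$\max\Big\{\chi\cdot\xi-R\,\|u-\bar u\|_\infty\;:\;\xi\in\mathcal B,\ u\in\sum_\omega z_\omega(\xi)Q_\omega\Big\}.\tag{4}$$
This is a linear program: write $u=\sum_\omega u_\omega$ and multiply the right-hand sides in the description of $Q_\omega$ by $z_\omega(\xi)$.

Let $(\xi^*,u^*)$ be any optimal solution. The point $(0,\bar u)$ is feasible, and $\|\xi\|_1\le\min(n,N)$ on $\mathcal B$. Hence $\|u^*-\bar u\|_\infty\le\min(n,N)/R$, which is of the claimed order.

We have $-R\|x\|_\infty=\min\{c\cdot x:\|c\|_1\le R\}$. By the minimax theorem, there is a $c$ with $\|c\|_1\le R$ such that $(\xi^*,u^*)$ maximizes $\chi\cdot\xi+c\cdot u$ over the feasible set of (4). Maximizing over $u$ first, we see that $\xi^*$ maximizes the affine function
$$\chi\cdot\xi+\sum_\omega z_\omega(\xi)\,h_{Q_\omega}(c)$$
over $\mathcal B$. The coefficient of $\xi_j$ is $\chi_j+d_j(c)$, where $d_j=h_{Q_{\omega_j}}-h_{Q_{\omega'_j}}$. Consequently,
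$$d_j(c)=-\chi_j\quad\text{whenever $\xi_j^*$ lies strictly between its bounds.}\tag{5}$$

Take $\mathcal N$ from Lemma 9. It does not depend on $\chi$, and $|\mathcal N|\le e^{N/16}$. Suppose that fewer than $N/8$ coordinates of $\xi^*$ are at a bound. Then by (5), some $\tilde d\in\mathcal N$ satisfies $\chi_j\tilde d_j<0$ for more than $3N/4$ indices. For fixed $\tilde d$, Hoeffding's inequality bounds the probability of this by $e^{-N/8}$. The probability that it happens for some $\tilde d\in\mathcal N$ is thus at most $e^{-N/16}<19/20$.

In all other cases, at least $N/8\ge E/16$ weights of $z(\xi^*)$ vanish, and we delete their polytopes. ◀

It remains to optimize over $\operatorname{conv}X$. We use an energy state expansion [17] with arcs for the different rates, a possibility noted in [10]. A polynomial number of states suffices, and every path can be repaired to an exactly feasible plan.

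▶ **Lemma 11.** *For an explicit instance, one can construct in polynomial time a system of linear inequalities that projects onto a polytope $\tilde X\supseteq\operatorname{conv}X$. Given a rational $\tilde u\in\tilde X$, one can compute in polynomial time a mixture and a load $\bar u$ supported by it with $\|\bar u-\tilde u\|_\infty\le2$.*

**Proof.** Consider one course and the cumulative charge $x_t=\varphi([t])$. Then (1) takes the form
$$x_0=0,\qquad x_{t-1}\le x_t\le F_t(x_{t-1}),\qquad x_t\ge\lambda_t,$$
where $F_t(x)=x+g_t(y_0+x-e([t-1]))$ and $\lambda_t=\max(0,\ell_t-y_0+e([t]))$. Put $\lambda_0=0$. Each $F_t$ is non-decreasing and 1-Lipschitz, with $x\le F_t(x)\le x+1$.

For $t=T,\dots,1$, replace $\lambda_{t-1}$ by the maximum of itself and $\min\{x:F_t(x)\ge\lambda_t\}$. This removes no plan and ensures $F_t(\lambda_{t-1})\ge\lambda_t$. Since a plan exists, $\lambda_0$ remains 0.

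Let $\delta=1/(nT)$. Create nodes $(t,a)$ for $0\le t\le T$ and $a\in\delta\mathbb Z\cap[0,T]$. Add an arc from $(t-1,a)$ to $(t,b)$ whenever
$$\max(a,\lambda_t)\le b\le F_t(a)+\delta .$$
This arc draws $b-a$ in step $t$. Rounding the values $x_t$ of a plan up to multiples of $\delta$ gives a path from $(0,0)$ to layer $T$, and changes each increment by at most $\delta$.

Conversely, let $\hat x$ be such a path, and put $x_0=0$ and $x_t=\min(\hat x_t,F_t(x_{t-1}))$. By induction, $x_t\ge\lambda_t$, $x_t\ge x_{t-1}$ and $0\le\hat x_t-x_t\le t\delta$. So $x$ is a plan whose increments are within $T\delta=1/n$ of those of the path.

Send one unit of flow through the network of each vehicle. Let $\tilde X$ consist of all vectors within $\ell_\infty$-distance 1 of the total draw of such flows. It is a polytope and contains $X$. Given $\tilde u\in\tilde X$, find corresponding flows, decompose them into paths, and repair each path as above. The delay polytopes of the repaired plans, with the path weights, form the required mixture. ◀

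▶ **Theorem 12.** *There is an absolute constant $K$ such that the following holds with*
$$\Gamma=K\sqrt m\,\log(2n)\log^4(2T)$$
*for every fleet as in Definitions 1 to 3.*

(i) *For every $\bar u\in\operatorname{conv}X$ there is an attainable load $u\in X$ with $\|u-\bar u\|_\infty\le\Gamma p$.*

(ii) *For an explicit instance and a rational point $\tilde u$ of the linear relaxation $\tilde X$, a randomized algorithm finds, in expected polynomial time, charge plans whose total load $u$ satisfies $\|u-\tilde u\|_\infty\le\Gamma p$.*

**Proof.** Start from a mixture supporting $\bar u$, which in case (ii) is supplied by Lemma 11. Apply Lemma 10 until the surplus is zero, discarding unsuccessful trials. Each vehicle is then left with one delay polytope and a point in it. By Lemma 5, this point is a charge plan.

The surplus decreases geometrically. The rounds with $E>n$ therefore contribute $O(1)$ to the sum of the terms $\min(1,n/E)$, and there are $O(\log(2n))$ further rounds. This proves the error bound.

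For (ii), each round takes at most 20 trials in expectation. The polytopes never change, and the current weights and load enter the constraints of (4) only through the right-hand side. If we use basic solutions, each round thus adds only polynomially many bits to their common denominator. ◀

▶ **Corollary 13.** *Let an explicit instance, grid limits $P\in\mathbb Q^T$ and a tariff $\kappa\in\mathbb Q^T$ be given. In expected polynomial time, one can either certify that no $u\in X$ satisfies $u\le P$, or find charge plans with load at most $P_t+\Gamma p$ in every step $t$. Their cost exceeds that of any attainable load $u\le P$ by at most $\Gamma p\|\kappa\|_1$.*

**Proof.** Minimize $\kappa\cdot\tilde u$ over $\tilde u\in\tilde X$ with $\tilde u\le P$. If this is feasible, apply Theorem 12(ii). ◀

The logarithmic dependence on $T$ also gives control over instantaneous power. Suppose that the power profiles are $\Lambda$-Lipschitz and bounded by $\hat p$, so that we may take $p=\theta\hat p$. Any admissible increment can be realized by charging at a constant fraction of the permitted rate. A vehicle's power then varies by at most $\Lambda\theta\hat p$ within the step. For $\theta\le1/(n\Lambda)$, the power of the whole fleet stays within $\hat p$ of its step average, and this refinement enters $\Gamma$ only through $\log T$.

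## 6 Limits of Linearization

We now construct fleets in which the vehicles must essentially choose between an early and a late plan. Their charge curves are concave and piecewise linear, as in [13] and [11, Definition 4.1]. Throughout, $\theta=1$ and $p=8$.

Let $H$ be even and $H'\in\{H,2H\}$. The horizon consists of five periods of lengths $H,H,H',H,H$. For each vehicle $v$, choose a set $U_v$ of $H$ steps in period 3. Also choose a vector $w_v\in\mathbb Q^H$ with sum zero and total variation $\sum_i|w_v(i+1)-w_v(i)|\le1/2$.

Separating downward from upward jumps, write $w_v=\alpha_v-\beta_v$, where $\alpha_v$ and $\beta_v$ are non-increasing, have sum zero, and have entries in $[-1/2,1/2]$. On the $4H$ unit intervals of $[0,4H]$, let $\zeta_v$ have the non-increasing slopes
$$\underbrace{8,\dots,8}_{H/2},\ \underbrace{4,\dots,4}_{H/2},\ 3+\alpha_v(1),\dots,3+\alpha_v(H),\ 2+\beta_v(1),\dots,2+\beta_v(H),\ \underbrace{1,\dots,1}_{H}.$$
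The battery is full at time $4H$. The function $\Delta\zeta_v$ is piecewise linear with breakpoints among the $\zeta_v(i)$, so the instance is explicit.

The vehicle starts empty, consumes nothing, and must end full. It is plugged in on $U_v$ and throughout the other four periods, which makes $5H$ steps. Its *early* plan charges at full power in the first $4H$ of these steps, and its *late* plan in the last $4H$. Let $b_v\in\mathbb Q^{H'}$ be the late plan minus the early plan in period 3. It equals $1+w_v$ laid out along $U_v$, and is zero elsewhere.

Finally, choose $b_0\in\mathbb Q^{H'}$ with sum zero. Let $\bar u\in\operatorname{conv}X$ be the average of the all-early and the all-late load. Define the limits $P$ as $\bar u$ in periods 1 and 5, as $\bar u+b_0/2$ in period 3, and as $8n$ in periods 2 and 4.

If $b_0=0$, then $\bar u\le P$. If there are signs with $\sum_v\chi_v=0$ and $\sum_v\chi_vb_v=b_0$, then an attainable load meets the limits: let $v$ be late for $\chi_v=1$ and early for $\chi_v=-1$. The next lemma is a robust converse.

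▶ **Lemma 14.** *Suppose that an attainable load exceeds no limit by more than $C\ge0$. Then there are signs $\chi_v$ such that the vector $Z$, obtained from $Y=\sum_v\chi_vb_v-b_0$ by subtracting its mean, satisfies $\|Z\|_1\le700\,CH$.*

**Proof.** Call $\zeta_v^{-1}(y)\in[0,4H]$ the *progress* of $v$. It grows by at most 1 per plugged-in step. Let $s_v\in[0,H]$ be the progress after period 1. Let $3H-\iota_v$ be the progress gained in periods 2 to 4, so $\iota_v\ge0$. Put $\mu_v=\min(s_v,H-s_v)$ and $\eta_v=\mu_v+\iota_v$.

In period 1 the vehicle draws $\zeta_v(s_v)=6s_v+2\mu_v$. In period 5 it gains the remaining progress $H-s_v+\iota_v$. This is at most $H$, so it is gained at slope 1. The limits of the two periods imply
$$\sum_v(6s_v+2\mu_v)\le3nH+CH,\qquad\sum_v(H-s_v+\iota_v)\le nH/2+CH.\tag{6}$$
Adding six times the second inequality to the first gives $\sum_v(2\mu_v+6\iota_v)\le7CH$. Hence $\sum_v\eta_v\le3.5\,CH$.

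Compare $v$ with its late plan ($\chi_v=1$) if $s_v\le H/2$, and with its early plan ($\chi_v=-1$) otherwise. Throughout period 3, its progress is within $\eta_v$ of that of the comparison plan. Extend $\zeta_v$ with slope 8 to negative arguments. Then $\psi(\sigma)=\zeta_v(\sigma+1)-\zeta_v(\sigma)$ is non-increasing.

In a plugged-in step starting at progress $\sigma$, the vehicle draws $\psi(\sigma)$ minus a shortfall. The shortfalls in period 3 total at most $8\iota_v$. The comparison plan draws $\psi(j)$, where $j$ runs through consecutive integers, and
$$|\psi(\sigma)-\psi(j)|\le\psi(j-\eta_v)-\psi(j+\eta_v).$$
Summed from the first index $j_0$, the right-hand sides telescope to at most $\zeta_v(j_0+\eta_v)-\zeta_v(j_0-\eta_v)\le16\eta_v$. So in period 3, the actual and the comparison load of the fleet have $\ell_1$-distance at most $24\sum_v\eta_v\le84\,CH$.

The comparison load in period 3 equals $P+Y/2$. Therefore
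$$\textstyle\sum_tY_t^+\le2(CH'+84\,CH)\le172\,CH .$$
A vehicle with $\chi_v=-1$ draws $6H-4\mu_v$ in period 1. By (6), there are at most $n/2+2.5\,C$ such vehicles, so $\sum_tY_t=H\sum_v\chi_v\ge-5CH$. It follows that $\|Y\|_1=2\sum_tY_t^+-\sum_tY_t\le349\,CH$. Subtracting the mean at most doubles this norm. ◀

To force a large $Z$ with a single recharge event, we superimpose many time scales. Let $H=(2M)^k$. Split $[H]$ into $2M$ equal intervals and continue recursively, to depth $k$. The intervals that get split are the *nodes*. For a node $I$ and $j\in[M]$, let $W_{I,j}$ be $1$ on child $2j-1$ of $I$, be $-1$ on child $2j$, and be zero elsewhere. It has sum zero and total variation at most 4.

▶ **Lemma 15.** *If $|r_{I,j}|\le6$ and $\frac1M\sum_jr_{I,j}^2\ge\gamma$ for every node $I$, then*
$$\Big\|\sum_{I,j}r_{I,j}W_{I,j}\Big\|_1\ge\gamma^{3/2}\sqrt k\,H/63 .$$

**Proof.** Choose a uniformly random step by descending from the root, and let $V$ be the value of the sum at that step. Then $V$ is a sum of $k$ increments. Given the past, each increment is symmetric, is at most 6 in absolute value, and has second moment at least $\gamma$. Thus $\mathbb EV^2\ge\gamma k$ and
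$$\mathbb EV^4\le6^4\sum_{i=1}^k(6(i-1)+1)\le3\cdot6^4k^2 .$$
Hölder's inequality gives $\mathbb E|V|\ge(\mathbb EV^2)^{3/2}/(\mathbb EV^4)^{1/2}$, and the claim follows. ◀

For the hardness result we encode a gap satisfiability problem by signed sums, in the spirit of [3]. We use the following published result.

▶ **Proposition 16** (Feige [6])**.** *Consider formulas with three distinct variables per clause and five occurrences per variable. For some constant $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses.*

▶ **Theorem 17.** *The following statements hold for explicit instances with grid limits.*

(i) *For every $n$ there is an instance with identical charge curves, $m=32n+1$ and $T=O(n)$, in which a point of $\operatorname{conv}X$ meets the limits but every attainable load exceeds some limit by $\Omega(\sqrt m)\,p$.*

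(ii) *For infinitely many $n$ there is an instance with $m=1$ and $T=O(n)$, in which a point of $\operatorname{conv}X$ meets the limits but every attainable load exceeds some limit by $\Omega(\sqrt{\log n})\,p$.*

(iii) *For $m=1$ and every constant $C$, it is NP-hard to distinguish instances in which an attainable load meets the limits from those in which every attainable load exceeds some limit by more than $Cp$. For fixed $0<\varepsilon<1/2$, no deterministic polynomial-time algorithm does so with $C=(\log nT)^{1/2-\varepsilon}$, unless all of NP is solvable in quasi-polynomial time.*

*In* (ii) *and* (iii)*, the charge curves differ between vehicles.*

**Proof.** (i) Let $H=32n$ and draw a matrix $a\in\{-1,1\}^{H\times n}$ uniformly. For fixed signs $\chi$, the Paley–Zygmund inequality shows that each entry of $a\chi$ has absolute value at least $\sqrt n/2$ with probability at least $3/16$. By Hoeffding's inequality, fewer than $H/16$ entries do so with probability at most $e^{-H/32}<2^{-n}$. Hence some matrix $a$ satisfies $\|a\chi\|_1\ge H\sqrt n/32$ for all $\chi$.

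Take $H'=2H$, $w_v=0$ and $b_0=0$, and divide period 3 into $H$ pairs of steps. Let $U_v$ contain the first step of pair $j$ if $a_{jv}=1$, and the second otherwise. Each vehicle is unplugged in $H$ steps, so it has at most $H+1$ recharge events. On pair $j$, the vector $Z$ has entries $\pm(a\chi)_j/2$. Lemma 14 now shows that the excess is at least $\sqrt n/22400$.

(ii) Take $M=1$, $H'=H=2^k$ and $b_0=0$. For each node $I$, use one vehicle with $w_v=W_{I,1}/8$. Then $n=2^k-1$ and $Z=\frac18\sum_I\chi_IW_{I,1}$. By Lemmas 14 and 15, the excess is $\Omega(\sqrt k)$.

(iii) Take a formula as in Proposition 16 with $M$ clauses, and represent true and false by $1$ and $-1$. For each clause, add two new sign variables and require that they and the three literals sum to 1. This gives equations
$$\sum_xa_{jx}\chi_x=1\qquad(j\in[M]).$$
The new variables can fulfil equation $j$ exactly when clause $j$ is satisfied. The residual of each equation is an integer of absolute value at most 6.

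Let $H'=H=(2M)^k$. For each node $I$ and each variable $x$, old or new, introduce a vehicle $(I,x)$, and set
$$w_{I,x}=\tfrac1{40}\sum_ja_{jx}W_{I,j},\qquad b_0=\tfrac1{40}\sum_{I,j}W_{I,j}.$$
Each variable occurs at most five times, so $w_{I,x}$ has total variation at most $1/2$. Add equally many dummy vehicles with $w_v=0$. Then $n,T=O(H)$, and the instance can be built in time polynomial in $H$.

If the formula is satisfiable, use a solution of the equations at every node and balance the signs with the dummy vehicles. Then $\sum_v\chi_v=0$ and $\sum_v\chi_vb_v=b_0$, so the limits can be met.

In the other case of Proposition 16, any signs give $Z=\frac1{40}\sum_{I,j}r_{I,j}W_{I,j}$, where $r_{I,j}$ is the residual of equation $j$ under the signs at node $I$. At every node, at least $\gamma M$ residuals are non-zero. By Lemmas 14 and 15, every attainable load exceeds some limit by $\Omega(\sqrt k)$.

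A sufficiently large constant $k$ proves the first claim. For the second, take $k=\lceil(\log M)^{1/\varepsilon}\rceil$. The instance then has quasi-polynomial size and $\log(nT)=O(k^{1+\varepsilon})$, so $(\log nT)^{1/2-\varepsilon}=o(\sqrt k)$. ◀

Theorems 12 and 17 show that the worst-case price of non-concavity is $\sqrt m$ chargers, up to logarithmic factors. For $m=1$ and $T$ polynomial in $n$, it lies between the orders $\log^{1/2}n$ and $\log^5n$, and we do not know the exact exponent. Concavity of the power profile makes the charge plans of a single vehicle a convex set. To make the loads of a fleet almost convex, monotonicity is enough.
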